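\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Near-optimal decoding schemes for non-adaptive\\ group testing with inhibitors and errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A population of $n$ items contains between one and $d$ defectives and at most $h$ inhibitors. A pool is positive exactly when it contains a defective and no inhibitor, and an adversary may flip $e$ outcomes. Bui, Kuribayashi, Kojima and Echizen proposed nonrandom, non-adaptive designs whose decoding time is polynomial in $d,h,e$ and $\log n$. We determine the best possible polynomial, up to factors polylogarithmic in $n$, for decoders with random access to the outcomes and $n\ge(d+h+1)^2$. Finding all defectives and inhibitors takes time $h^2+(d+h)(e+1)$ deterministically, expected time $(d+h)(e+1)$ with randomness and zero error, and time $d+h$ with bounded error. One nonrandom matrix attains all three bounds, while the lower bounds hold for every matrix. Its number of tests is within $O(\log^3 n)$ of the optimum and is smaller than that of Bui et al.\ by a factor $\Omega(\log n)$. A variant built from polylogarithmically many random bits has, with probability at least $0.99$, the same decoding guarantees with $O((d^2+h^3)\log n+e(d+h^2))$ tests.
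\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's method for screening pooled blood samples~\cite{Dorfman}. The aim is to locate a few defective items by testing subsets of a large population. In the \textit{non-adaptive} version all subsets are fixed in advance and form the rows of a binary measurement matrix. Motivated by molecular biology, Farach et al.~\cite{Farach} added \textit{inhibitors}, which force every pool containing them to be negative. Adaptive strategies for this model were studied by De Bonis and Vaccaro~\cite{DV}, and non-adaptive ones by D'yachkov et al.~\cite{DMTV} and Hwang and Liu~\cite{HL}.

One may ask for the defectives alone, or for the defectives and the inhibitors. Chang, Chen and Fu~\cite{CCF} solved both tasks in the presence of errors. Ganesan et al.~\cite{Ganesan} used fewer tests by assuming correct outcomes and letting a random matrix fail with small probability. Recently, Mizunuma and Fujiwara~\cite{MF} obtained positive-rate error-tolerant designs for finding defectives in a more general inhibitor model. All three works decode by examining every item. Bui et al.~\cite{Bui} proposed schemes with decoding time polynomial in $\log n$, and a framework for further inhibitor models followed in~\cite{Bui2}. For $d=h$ and no errors, the scheme of~\cite{Bui} that finds both types of items has about $d^3$ tests and a decoding bound of about $d^7$, ignoring logarithms.

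Without inhibitors, fast decoders were developed in~\cite{INR,NPR}. Cheraghchi and Nakos~\cite{CN} reached time nearly linear in the number of tests, also under one-sided errors. They pointed out that a decoder might not need to read every outcome~\cite[Remark~3.7]{CN}. We adopt this point of view and determine what inhibitors and errors cost such a decoder.

\subsection{Problem definition}

Throughout, $d\ge1$ and $h,e\ge0$ are integers, $k=d+h\le n$, and $z=2e+1$.

\begin{problem}\label{p1}
How quickly can the defectives be identified, using a nearly minimal number of non-adaptive tests of which $e$ may be wrong?
\end{problem}

\begin{problem}\label{p2}
What is the answer when the inhibitors must be identified too? Does it help if the decoder can toss coins?
\end{problem}

\subsection{Problem model}

An instance is a pair $(D,H)$ of disjoint sets of items with $1\le|D|\le d$ and $|H|\le h$. We identify a row of the matrix with the set $R$ of items it tests. Its \textit{true} outcome is positive if and only if $R\cap D\ne\emptyset$ and $R\cap H=\emptyset$. The \textit{reported} outcomes differ from the true ones in at most $e$ rows.

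A decoder is a word RAM with $O(\log(nz))$-bit words and random access to the reported outcomes. It uses no precomputed tables. A \textit{zero-error} decoder may toss coins, is always correct, and is charged its expected time on the worst input. A \textit{bounded-error} decoder is correct with probability at least $2/3$ on every input. The notation $\tO$ hides a factor $(\log n)^{O(1)}$ with an absolute exponent.

Our matrices come in two modes. The \textit{nonrandom} mode uses no randomness. In the \textit{seeded} mode the matrix depends on a seed of $\tO(1)$ bits, known to the decoder. Statements about this mode mean that at least $99\%$ of the seeds work for all instances and all error patterns simultaneously. To treat the modes together, put $\lambda_s=s\lceil\log n/\log(s\log n)\rceil$ for $s\ge1$, put $\lambda_0=0$, and define
\[
(\qq(s),\mm(s))=\begin{cases}(\lambda_s,\ \lambda_s)&\text{in the nonrandom mode,}\\ (s,\ s\log n)&\text{in the seeded mode.}\end{cases}
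\]
Both functions lie between $s$ and $s\log n$.

\subsection{Our contributions}

\textbf{Overview:} The main result, Theorem~\ref{thm:both}, gives one matrix from which $D$ and $H$ are recovered in time
\[
\tO(h^2+kz)\ \text{(deterministic)},\qquad \tO(kz)\ \text{(zero-error)},\qquad \tO(k)\ \text{(bounded-error)}.
\]
For $n\ge(k+1)^2$, Theorem~\ref{thm:lower} shows that these three times and the number of tests are all optimal up to polylogarithmic factors. Thus inhibitors cost a deterministic decoder a term $h^2$, coins remove that term, and a small failure probability also removes the dependence on $e$. Theorem~\ref{thm:def} answers Problem~\ref{p1} with a smaller matrix and the same deterministic time.

\textbf{Comparison:} Table~\ref{tbl} lists the bounds. For all parameters, our nonrandom matrices save a factor $\Omega(\log n)$ in tests over~\cite{Bui}. For Problem~\ref{p2}, the number of tests becomes linear rather than cubic in $e$, and quadratic rather than cubic in $d$. In the example $d=h$, $e=0$, the decoding time falls from about $d^7$ to $\tO(d^2)$, or to $\tO(d)$ with zero error. For $n\ge(k+1)^2$, any decoder that reads all outcomes needs time $\Omega(d^3)$ in this example.

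Two qualifications apply. The seeded test counts have the order already obtainable from random disjunct matrices, so the new feature there is the decoding. Also, the exponent hidden in $\tO$ is large. We claim a gain in time over~\cite{Bui} only when $d+h+e$ exceeds a fixed power of $\log n$; below that, both times are polylogarithmic.

\begin{table}[ht]
\centering
\caption{Number of tests $t$ and decoding time. Earlier bounds are as stated in~\cite{Bui}, where $\lambda=\Theta(\lambda_k+z)$. The schemes of~\cite{Ganesan} assume $e=0$ and may fail on some instances.}
\label{tbl}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
Scheme & Matrix & Tests & Decoding time\\ \hline
\multicolumn{4}{|c|}{Defectives only}\\ \hline
Chang et al.~\cite{CCF} & random & $O((k+e)^2\log n)$ & $O(tn)$\\
Ganesan et al.~\cite{Ganesan} & random & $O(k\log n)$ & $O(tn)$\\
Bui et al.~\cite{Bui} & nonrandom & $\Theta(\lambda^2\log n)$ & $O(\lambda^5k^{-2}\log n)$\\
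Theorem~\ref{thm:def} & nonrandom & $O(\lambda_k(\lambda_k+z))$ & $\tO(h^2+kz)$; bounded-error $\tO(k)$\\
Theorem~\ref{thm:def} & seeded & $O(k^2\log n+kz)$ & as in the previous line\\ \hline
\multicolumn{4}{|c|}{Defectives and inhibitors}\\ \hline
Chang et al.~\cite{CCF} & random & $O(zk^3\log n)$ & $O(tn)$\\
Ganesan et al.~\cite{Ganesan} & random & $O((d+h^2)\log n)$ & $O(tn)$\\
Bui et al.~\cite{Bui} & nonrandom & $\Theta(\lambda^3\log n)$ & $O(d\lambda^6\max\{\lambda/k^2,1\})$\\
Theorem~\ref{thm:both} & nonrandom & $O(\lambda_k^2+\lambda_h^3+z(\lambda_k+\lambda_h^2))$ & $\tO(h^2+kz)$; zero-error $\tO(kz)$; bounded-error $\tO(k)$\\
Theorem~\ref{thm:both} & seeded & $O((d^2+h^3)\log n+z(d+h^2))$ & as in the previous line\\ \hline
\end{tabular}}
\end{table}

\section{Preliminaries}

We use the following conventions.
\begin{itemize}
\item Logarithms have base $2$, and $\mathrm e$ is Euler's number.
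\item For the upper bounds we add dummy items so that $n=2^b$ with $b$ larger than a suitable constant. Items are $b$-bit strings. Every size parameter $s$ satisfies $1\le s\le n^2$.
\item The prefix $x|_j$ is $x$ with its last $b-j$ bits set to zero, and $S|_j=\{x|_j:x\in S\}$. A prefix at level $j-1$ has two \textit{children} at level $j$.
\item All fields have characteristic $2$. If $Q^r\ge n$, the bits of $x$ give the coefficients of a polynomial $P_x$ over $\F_Q$ of degree less than $r$.
\end{itemize}

The constructions use three standard facts.
\begin{enumerate}
\item[(F1)] Over $\F_Q$, one can construct an irreducible polynomial of a given degree~\cite{Shoup} and find all roots of a nonzero polynomial~\cite{Berlekamp}, deterministically and in time polynomial in the degree and $\log Q$.
\item[(F2)] For a constant $0<\delta<1$ there is a binary code $\sigma$ with $b$ message bits and length $O(b)$ that can be encoded, and decoded from a fraction $\delta$ of errors, in time $b^{O(1)}$~\cite{Justesen}.
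\item[(F3)] For $1\le h\le Q$ there is a bipartite graph with $Q$ vertices on each side and maximum degree $(2Q/h)^{O(1)}$ in which any $h$ left vertices and any $h$ right vertices span an edge. Neighbors are computable in time polynomial in $Q/h$ and $\log Q$. This follows from the expander mixing lemma applied to a power of the Margulis graph~\cite{HLW}.
\end{enumerate}

\subsection{Reed--Solomon and Parvaresh--Vardy codes}

Fix positive integers $r,\mu,\eta,A$ with $\eta\ge2$, and an irreducible $E\in\F_Q[X]$ of degree $r$. For $\deg P<r$ and $\alpha\in\F_Q$ define
\[
\Gamma_\alpha(P)=\big((P^{\eta^j}\bmod E)(\alpha)\big)_{0\le j<\mu}\in\F_Q^\mu .
\]
For $\mu=1$ this is $P(\alpha)$. The next lemma is the interpolation argument of~\cite{Sudan,PV,GUV}, used for group testing in~\cite{NPR}.

\begin{lemma}\label{lem:pv}
Let $T\subseteq\F_Q\times\F_Q^\mu$ with $|T|<A\eta^\mu$. Fewer than $\eta^\mu$ polynomials $P$ of degree less than $r$ satisfy $(\alpha,\Gamma_\alpha(P))\in T$ for at least $A+\mu\eta r$ values of $\alpha$. For $\mu=1$, a list of fewer than $\eta$ polynomials containing them can be found in time polynomial in $A,\eta,r,\log Q$.
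\end{lemma}

\begin{proof}
Linear algebra gives a nonzero $W(X,Y_0,\dots,Y_{\mu-1})$ that vanishes on $T$, with $\deg_XW<A$ and $\deg_{Y_j}W<\eta$. For $P$ as in the statement, substituting $Y_j=P^{\eta^j}\bmod E$ gives a polynomial of degree less than $A+\mu\eta r$, which must be zero. This identity survives dividing $W$ by the largest power of $E$ that divides it. After this division, $W(X,Z,Z^\eta,\dots,Z^{\eta^{\mu-1}})$ is a nonzero polynomial in $Z$ over the field $\F_Q[X]/(E)$. It has degree less than $\eta^\mu$, and $P$ is a root. The roots are found by (F1).
\end{proof}

\subsection{Separating codes}

A \textit{code} $f$ of length $m$ and alphabet size $q$ is a sequence of $m$ maps $f_i$ from the items to a set of $q$ symbols. As in Kautz and Singleton~\cite{KS}, its \textit{matrix} has the $mq$ rows $\{x:f_i(x)=a\}$. The symbols whose rows are truly positive at coordinate $i$ form the set $f_i(D)\setminus f_i(H)$. We call this set the \textit{correct list} for $(D,H)$ at $i$.

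\begin{definition}
Coordinate $i$ \emph{isolates} $x$ from $S$ if $f_i(x)\notin f_i(S\setminus\{x\})$. A code of length $m$ is \emph{$s$-separating} if any two items agree in at most $m/(100s)$ coordinates.
\end{definition}

In an $s$-separating code, at least $99\%$ of the coordinates isolate a given item from a given set of size at most $s$. Repeating a code preserves separation.

\begin{lemma}[Base codes]\label{lem:base}
In either mode there is an $s$-separating code of length $Q=\Theta(\mm(s))$, with $Q\ge100s$, and alphabet size $O(\qq(s))$, of the form
\[
f_\alpha(x)=\pi(F_x(\alpha)),\qquad\alpha\in\F_Q .
\]
Here the $F_x$ are distinct polynomials of degree less than some $r\le18b$, the map $\pi$ is $\F_2$-linear with $|\ker\pi|\le2b$, and $x$ and $F_x$ are computable from each other in time $\tO(1)$. In the nonrandom mode, $\pi$ is the identity, $Q\ge100sr$ and $r\log Q\ge b$.

Given $x$ and $S$ with $|S|\le s$, the coordinates that isolate $x$ from $S$ can be listed in time $\tO(s)$.
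\end{lemma}

\begin{proof}
In the nonrandom mode, let $Q$ be the least power of two with $Q\ge200\lambda_s$, and take $r=\lceil b/\log Q\rceil$ and $F_x=P_x$. Since $\lambda_s\ge\sqrt{sb}$, we have $r\le2\lambda_s/s$. Two items agree in fewer than $r\le Q/(100s)$ coordinates.

In the seeded mode, take powers of two $b'\in[b,2b)$ and $q\in[900s,1800s)$. Let $Q=qb'$ and let $\pi$ keep $\log q$ bits. The seed is a uniform polynomial $G$ of degree less than $8b'$, and $F_x=GP_x$ with $\deg P_x<b$. Fix $x\ne y$. Away from the fewer than $b$ roots of $P_x-P_y$, the values of $F_x-F_y$ are uniform and $8b'$-wise independent. The probability that $8b'$ of them lie in $\ker\pi$ is at most
\[
\binom{Q}{8b'}q^{-8b'}\le(\mathrm e/8)^{8b'}\le n^{-8}.
\]
So, except with probability $n^{-6}$, all pairs agree in fewer than $9b'\le Q/(100s)$ coordinates.

In both modes, $x$ and $y$ agree exactly at the roots of the polynomials $F_x-F_y-\kappa$ with $\kappa\in\ker\pi$. These polynomials are nonzero by separation. Apply (F1) for each $y\in S\setminus\{x\}$ and list the remaining coordinates.
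\end{proof}

Each of our matrices uses fewer than ten seeded codes, and each such code fails with probability below $10^{-3}$. We fix a seed for which none fails.

\section{Improved instantiation of efficiently decodable matrices}

We need three building blocks. The first is shorter than a base code by a polylogarithmic factor and isolates all but polylogarithmically many items.

\begin{lemma}[Short codes]\label{lem:short}
There is $w=\Theta(b^{18})$ such that the following holds for $s\ge w$, in either mode. Some code $p$ has alphabet size $O(\qq(s))$ and length $M=O(\mm(s)/b^5)$, with $M\ge b^2s/w$. For every $S$ with $|S|\le s$, all but at most $w^2$ members of $S$ are isolated from $S$ by at least $0.49M$ coordinates of $p$.
\end{lemma}

\begin{proof}
Let $Q$ be the least power of two with $Q\ge65(64b)^4b^5$. Put $w=Q^2$ and fix $B\subseteq\F_w$ of size $65(64b)^4$. Use $\Gamma$ with $r=b$, $\mu=4$, $\eta=\lfloor Q/(32b)\rfloor$ and $A=Q/8$, so that $A+\mu\eta r\le Q/4$. View $\Gamma_\alpha(P_x)$ as a pair $(y_1,y_2)\in\F_w^2$, and set
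\[
\phi_{\alpha,\beta}(x)=y_1+\beta y_2\qquad(\alpha\in\F_Q,\ \beta\in B).
\]
This is two-point sampling~\cite{CG}. There are $Q|B|\le w/b^5$ such maps.

Call a value \textit{heavy} for $(\alpha,\beta)$ if $\phi_{\alpha,\beta}$ takes it on more than $8s/w$ members of $S$. At most $w/8$ values are heavy. Let $T$ consist of those $(\alpha,y_1,y_2)$ for which $y_1+\beta y_2$ is heavy for at least $|B|/4$ choices of $\beta$. For uniform $(y_1,y_2)$ these values are uniform and pairwise independent. The number of heavy ones therefore has mean and variance at most $|B|/8$. By Chebyshev's inequality,
\[
|T|\le\frac{8Q^5}{|B|}<\frac Q8\Big(\frac{Q}{64b}\Big)^4\le A\eta^4 .
\]
By Lemma~\ref{lem:pv}, all but $\eta^4\le w^2$ items $x$ have $(\alpha,\Gamma_\alpha(P_x))\in T$ for fewer than $Q/4$ values of $\alpha$. Such an item has a heavy value under fewer than half of the maps.

Let $f$ be the base code with parameter $s'=\lceil8s/w\rceil$, and put $p_{\alpha,\beta,i}(x)=(\phi_{\alpha,\beta}(x),f_i(x))$. Whenever $\phi_{\alpha,\beta}(x)$ is not heavy, at least $99\%$ of the choices of $i$ isolate $x$. This proves the isolation claim. Finally, $s\le ws'\le9s$ and $\log(sb)\le\log(s'b)+\log w=O(\log(s'b))$. Hence $w\qq(s')=O(\qq(s))$ and $w\mm(s')=O(\mm(s))$, which gives the stated sizes.
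\end{proof}

The second block removes the factor $\log n$ that signatures cost in~\cite{Bui}. We attach error-correcting signatures, as in~\cite{Cai}, only to the short code. They reveal all but a few defectives, and interpolation finds the rest.

\begin{proposition}\label{prop:code}
Let $\gamma=\delta/300$. For every $s$, in either mode, there is a code $g$ of length $O(\mm(s))$ and alphabet size $O(\qq(s))$ with the following property. Let $D,H$ be any disjoint sets, possibly empty, with $|D|+|H|\le s$. Suppose that each coordinate $i$ has a list $L_i$ that can be fetched in time $\tO(s)$, and that all but a fraction $\gamma$ of the lists are correct for $(D,H)$. Then $D$ can be found deterministically in time $\tO(s^2)$, and with probability at least $0.99$ in time $\tO(s)$.
\end{proposition}

\begin{proof}
\textit{Verification.} Suppose that $f$ is $s$-separating and that $99\%$ of its lists are correct. Then $f_i(x)\in L_i$ holds at $98\%$ or more of the coordinates if $x\in D$, and at $2\%$ or fewer otherwise. A majority vote therefore verifies a candidate, in time $\tO(s)$ for the codes below.

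Put $\ell=2bw^2$ and let $N$ be the least power of two with $N\ge360\ell b$. Thus $N=\tO(1)$.

\textit{Case $s\ge N$: construction.} Let $f$ be the base code with parameter $s$, of length $Q$, and let $p$ be the short code with parameter $s$. Define $g'_{l,u}(x)=(p_l(x),\sigma_u(x))$, where $\sigma_u$ is bit $u$ of the code in (F2). The length of $g'$ is $O(\mm(s)/b^4)$, which is at most $Q$. Repeat $p$ until the length of $g'$ lies in $[Q,2Q]$. Let $g$ consist of the coordinates of $f$ and of $g'$. In each of the two parts, at most a fraction $3\gamma=\delta/100$ of the lists are wrong.

\textit{First stage.} For each coordinate $l$ and symbol $a$ of $p$, form the word whose bit $u$ records whether $(a,1)\in L_{l,u}$. Decode it by (F2) and give one vote to the resulting item, if any. For at least $99\%$ of the $l$, at most a fraction $\delta$ of the lists $L_{l,u}$ are wrong. If such an $l$ isolates $x\in D$ from $D\cup H$, then it gives $x$ a vote. So all but $w^2$ members of $D$ get votes from at least $48\%$ of the $l$. Each $l$ casts $O(\qq(s))$ votes, so only $O(\qq(s))$ items reach this level. Verifying them yields $D_0\subseteq D$ with $|D\setminus D_0|\le w^2$.

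\textit{Second stage.} For each coordinate $\alpha$ of $f$, let $L'_\alpha=L_\alpha\setminus f_\alpha(D_0)$, and replace this set by $\emptyset$ if it has more than $w^2$ elements. If $L_\alpha$ is correct, then $L'_\alpha\subseteq f_\alpha(D\setminus D_0)$ and no replacement occurs. Hence every $x\in D\setminus D_0$ has $F_x(\alpha)\in\pi^{-1}(L'_\alpha)$ for at least $98\%$ of the $\alpha$. Also $|\pi^{-1}(L'_\alpha)|\le\ell$.

Split $\F_Q$ into groups of size $N$. In at least $96\%$ of the groups, $x$ has $N/2$ or more such agreements. Apply Lemma~\ref{lem:pv} to each group, with $\mu=1$, $A=N/4$, $\eta=5\ell$, and $T$ the set of pairs $(\alpha,y)$ with $\alpha$ in the group and $\pi(y)\in L'_\alpha$. This is valid because $|T|\le N\ell<A\eta$ and $A+\eta r\le N/2$. Each application takes time $\tO(1)$, and there are at most $Q$ candidates in total. Verifying them completes $D$. The two stages take time $\tO(s^2)$.

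\textit{Sampling.} The randomized decoder verifies on $O(b)$ random coordinates of $f$. By the Chernoff bound and a union bound, this vote is right for all $n$ items with probability at least $0.999$. In the first stage it uses $O(b)$ random coordinates $l$ and verifies every item that gets a vote. In the second it uses $O(b)$ random groups. A defective sought in either stage is caught by each sample with probability at least $0.48$, so each stage succeeds with probability at least $0.999$. Only $\tO(1)$ lists and $\tO(s)$ candidates are examined, and the time is $\tO(s)$.

\textit{Case $s<N$, nonrandom mode.} Now any time polynomial in $s$ and $b$ is $\tO(1)$, so one decoder serves both claims. Let $g$ be the base code. Empty all lists with more than $s$ elements, and apply Lemma~\ref{lem:pv} with $\mu=1$, $A=Q/4$ and $\eta=5s$. We have $|T|\le sQ<A\eta$ and $A+\eta r\le Q/2$. The candidates therefore include $D$, and we verify them.

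\textit{Case $s<N$, seeded mode.} We use the concatenation of Indyk, Ngo and Rudra~\cite{INR}. Take the nonrandom base code with parameter $2s$, so that $Q\ge200sr$. Let $U=8\log Q$ and $q=2^{12}s$. The seed specifies independent uniform functions $\psi_{\alpha,u}$ from $\F_Q$ to $q$ symbols, for $\alpha\in\F_Q$ and $1\le u\le U$. Put $g_{\alpha,u}(x)=\psi_{\alpha,u}(P_x(\alpha))$. The length is $QU=O(sb)$.

Let $\tau=QU/(200s)\ge8b$. Two items have at most $rU\le\tau$ agreements that come from equal polynomial values. The probability of $\tau$ or more further agreements is at most $(200\mathrm e s/q)^\tau\le n^{-8}$. So $g$ is $s$-separating except with probability $n^{-6}$.

We also require that, for every $\alpha$ and all sets $K_1,\dots,K_U$ of $s$ symbols, fewer than $4s$ elements $y\in\F_Q$ satisfy $\psi_{\alpha,u}(y)\in K_u$ for at least half of the $u$. This fails with probability at most
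\[
Q\binom qs^{U}Q^{4s}\big(2^U(s/q)^{U/2}\big)^{4s}\le Q^{4s+1}2^{14sU-20sU}\le Q^{-43}.
\]
To decode, empty all lists with more than $s$ elements. Let $T$ be the set of $(\alpha,y)$ with $\psi_{\alpha,u}(y)\in L_{\alpha,u}$ for at least half of the $u$. Then $|T|<4sQ$, and each $x\in D$ has $(\alpha,P_x(\alpha))\in T$ for at least $96\%$ of the $\alpha$. Apply Lemma~\ref{lem:pv} with $\mu=1$, $A=Q/4$ and $\eta=20s$, and verify the candidates.
\end{proof}

\begin{corollary}\label{cor:rep}
Repeat $g$ to total length $m$. If all but a fraction $\gamma/100$ of the $m$ lists are correct, then $D$ can be found deterministically in time $\tO(s(s+m))$, and with probability at least $0.98$ in time $\tO(s)$.
\end{corollary}

\begin{proof}
The deterministic decoder takes the symbolwise majority over the copies. The result is wrong at no more than a fraction $\gamma/50$ of the coordinates. The randomized decoder picks one copy at random. By Markov's inequality, with probability at least $0.99$ that copy has at most a fraction $\gamma$ of wrong lists.
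\end{proof}

The third block tells a deterministic decoder which outcomes to read.

\begin{lemma}[Finding private rows]\label{lem:iso}
There is $\nu=\Theta(b^{20})$ such that, for $s\ge z\nu$, some nonrandom matrix with $O(s^2/b^2)$ rows has the following property. Given $S$ with $|S|\le s$, a deterministic algorithm finds, for all but at most $\nu$ items $x\in S$, a set of $z$ rows that each meet $S$ exactly in $\{x\}$. Its total time is $\tO(sz)$.
\end{lemma}

\begin{proof}
Let $\theta$ be the least power of two with $\theta\ge2b^2$. Put $\eta=\theta^2$, $Q=\theta^3$, $r=b$, $A=Q/2$ and $\nu=\eta^5$. Let $\mu_1$ be the largest integer with $\eta^{\mu_1}\le s/z$, so that $5\le\mu_1\le b$.

For $5\le\mu\le\mu_1$, the \textit{buckets} of scale $\mu$ are the $Q^{\mu+1}$ sets $\{x:\Gamma_\alpha(P_x)=y\}$ with $(\alpha,y)\in\F_Q\times\F_Q^\mu$. Put $s_\mu=\lceil2s/\eta^\mu\rceil$, so that $z\le s_\mu\le3s/\eta^\mu$. The rows are the intersections of each bucket of scale $\mu$ with each row of the nonrandom base code with parameter $s_\mu$. Their number is
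\[
\sum_\mu\theta^{3\mu+3}\,O(s_\mu^2b^2)=O(s^2b^2)\sum_{\mu\ge5}\theta^{3-\mu}=O(s^2/b^2).
\]

Call a bucket of scale $\mu$ \textit{light} if it holds at most $s_\mu$ members of $S$. Fewer than $Q\eta^\mu/2=A\eta^\mu$ buckets are not light, and $A+\mu\eta r\le Q$. By Lemma~\ref{lem:pv}, fewer than $\eta^\mu$ items lie in no light bucket of scale $\mu$.

Sort $S$ into its buckets at all scales, in time $\tO(s)$. Treat each $x$ at the largest scale at which it has a light bucket. Inside this bucket, Lemma~\ref{lem:base} finds at least $99s_\mu\ge z$ suitable rows in time $\tO(s_\mu)$. Scale $\mu_1$ costs $\tO(sz)$ in total, since $s_{\mu_1}\le3\eta z$. A scale $\mu<\mu_1$ treats fewer than $\eta^{\mu+1}$ items and costs $\tO(\eta^{\mu+1}s_\mu)=\tO(s)$. Fewer than $\eta^5$ items remain untreated.
\end{proof}

\section{Identification of defective items}\label{sec:def}

This section answers Problem~\ref{p1}. If there are few defectives, a matrix sized for $O(h)$ items finds them. If there are many, they supply enough positive pools to confine the inhibitors to a short list. The decoder can then choose rows that avoid this list.

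\begin{theorem}\label{thm:def}
Let $d\ge1$, $h,e\ge0$ and $k=d+h\le n$. In either mode there is a matrix $\cT$ with $O(\qq(k)(\mm(k)+z))$ rows, each entry computable in time $\tO(1)$, from which $D$ can be identified despite $e$ errors
\begin{enumerate}
\item[(a)] deterministically in time $\tO(h^2+kz)$;
\item[(b)] with probability at least $0.98$ in time $\tO(k)$.
\end{enumerate}
\end{theorem}

\subsection{Encoding procedure}

Let $\cR(s)$ be the matrix of the code of Proposition~\ref{prop:code}, repeated just often enough to have length at least $100z/\gamma$. It has $O(\qq(s)(\mm(s)+z))$ rows. Since $e$ errors spoil at most $e$ lists, Corollary~\ref{cor:rep} decodes it whenever $|D|+|H|\le s$. The matrix $\cT$ consists of $\cR(k)$ and up to two further parts.

\textit{The part $\cT_1$} is defined for $h\ge1$ and is nonrandom. Let $f$ be the nonrandom base code with parameter $3h$, repeated to a length $m\ge100z$ with $m=O(hb+z)$. Take the graph of (F3) on two copies of its alphabet. This graph has degree $\tO(1)$. The part $\cT_1$ contains $\cR(3h)$, the matrix of $f$, and the rows
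\begin{equation}\label{eq:exp}
\{x:f_i(x)=a\}\cup\{x:f_i(x|_j)=a'\}
\end{equation}
for all levels $1\le j\le b$, coordinates $i$ and edges $(a,a')$. It has at most $h(h+z)b^c$ rows for an absolute constant $c$, which we choose so that also $b^c\ge\nu$. We include $\cT_1$ if $h\ge1$ and
\begin{equation}\label{eq:regime}
k\ge(h+z)b^c .
\end{equation}
It then has at most $k^2$ rows.

\textit{The part $\cT_2$} is included if $k\ge z\nu$, and in particular under~\eqref{eq:regime}. For each row $R$ of the matrix of Lemma~\ref{lem:iso} with $s=12k$, and each level $j$, it contains the row $R^{(j)}=\{x:x|_j\in R\}$. It also contains the matrix of the base code with parameter $12k$. It has $O(\qq(k)\mm(k))$ rows.

The total number of rows is as claimed. Each entry is determined by $\tO(1)$ field operations and evaluations of the objects in (F1)--(F3).

\subsection{Decoding procedure}

For (b), apply Corollary~\ref{cor:rep} to $\cR(k)$. Do the same for (a) if~\eqref{eq:regime} fails. Otherwise run Procedure A, followed by Procedure B if necessary. If $h=0$, run Procedure B directly with $H'=\emptyset$.

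\medskip\noindent\textbf{Procedure A} (returns $D$, or a set $H'\supseteq H$ with $|H'|\le5h$).
\begin{enumerate}
\item Read the matrix of $f$. If fewer than $97\%$ of the coordinates have at least $h$ symbols reported positive, decode $\cR(3h)$ and return the result as $D$.
\item Otherwise, let $K_{j,i}$ be the set of $a'$ for which the rows~\eqref{eq:exp} are reported negative for all neighbors $a$ of $a'$. Replace $K_{j,i}$ by $\emptyset$ if it has $2h$ or more elements.
\item Start from the prefix at level $0$. For $j=1,\dots,b$, keep those children $y$ of the current prefixes that satisfy $f_i(y)\in K_{j,i}$ for at least half of the $i$. Return the final set as $H'$.
\end{enumerate}

\noindent\textbf{Procedure B} (given $H'\supseteq H$ with $|H'|\le5h$, returns $D$).
\begin{enumerate}
\item Start from the prefix at level $0$. For $j=1,\dots,b$, apply Lemma~\ref{lem:iso} to the set $C$ of children of the current prefixes. Keep $y\in C$ if $y\in H'|_j$, or if $y$ is untreated, or if a majority of its $z$ rows $R^{(j)}$ are reported positive.
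\item Let $S$ be the final set. For each $x\in S$ find $z$ rows meeting $S$ exactly in $\{x\}$. Use Lemma~\ref{lem:iso} at level $b$, and Lemma~\ref{lem:base} for the untreated items. Return the items whose rows have a positive majority.
\end{enumerate}

\subsection{Correctness of the decoding procedure}

\textit{Procedure A.} Call $i$ \textit{rich} if $|f_i(D)\setminus f_i(H)|\ge h$. Suppose that $|D|\ge2h$, and fix $D'\subseteq D$ of size $2h$. Each member of $D'$ is isolated from $D'\cup H$ by $99\%$ of the coordinates. By Markov's inequality, at least $98\%$ of the coordinates isolate $h$ or more members, and these coordinates are rich. Errors affect fewer than $1\%$ of the coordinates. So if Step 1 returns, then $|D|<2h$, and $\cR(3h)$ is decoded correctly.

Otherwise at least $95\%$ of the coordinates are rich and have no error in any of their rows. Fix such an $i$ and a level $j$. If $a'\in f_i(H|_j)$, then all its rows~\eqref{eq:exp} are negative. Any other $a'$ with a neighbor in $f_i(D)\setminus f_i(H)$ has a positive row. By (F3), fewer than $h$ symbols lack such a neighbor. Hence $K_{j,i}$ is not emptied and contains $f_i(H|_j)$. It follows that Step 3 keeps every prefix of an inhibitor.

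If $5h$ prefixes were kept at level $j$, inclusion--exclusion and separation would give
\[
\sum_i|K_{j,i}|\ge5h\cdot\frac m2-\binom{5h}{2}\frac{m}{300h}>2hm .
\]
This is impossible, since every $K_{j,i}$ has fewer than $2h$ elements. So fewer than $5h$ prefixes are kept at each level.

\textit{Procedure B.} We show by induction that the set kept at level $j$ contains $(D\cup H')|_j$ and has at most $6k$ elements. By the claim for $j-1$, the set $C$ contains $(D\cup H')|_j$ and $|C|\le12k$. Let $y\in C\setminus H'|_j$ be treated, and let $R\cap C=\{y\}$. The members of $D\cup H$ in $R^{(j)}$ are exactly those with prefix $y$, and none of them is an inhibitor. So $R^{(j)}$ is truly positive if and only if $y\in D|_j$. The majority of $z=2e+1$ such outcomes is correct. Thus all of $(D\cup H')|_j$ is kept, and at most $d+5h+\nu\le6k$ prefixes are kept in total.

At the end $S\supseteq D\cup H$. A row meeting $S$ exactly in $\{x\}$ is truly positive if and only if $x\in D$, so Step 2 returns $D$.

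\subsection{Decoding complexity}

Procedure A reads $\tO(hm)$ outcomes and checks at most $10h$ children per level, each in time $\tO(m)$. Including the decoding of $\cR(3h)$, it takes time $\tO(h(h+z))$. Procedure B makes $b+1$ calls to Lemma~\ref{lem:iso} and at most $\nu$ further calls to Lemma~\ref{lem:base}. It takes time $\tO(kz)$.

If~\eqref{eq:regime} fails, decoding $\cR(k)$ takes time $\tO(k^2+kz)$. In this case $k=\tO(h+z)$, so $k^2=\tO(kh+kz)=\tO(h^2+kz)$. The time in (b) is given by Corollary~\ref{cor:rep}. This proves Theorem~\ref{thm:def}.

\section{Identification of defectives and inhibitors}

This section answers Problem~\ref{p2}.

\begin{theorem}\label{thm:both}
Let $d\ge1$, $h,e\ge0$ and $k=d+h\le n$. In either mode there is a matrix $\cV$ with
\[
O\big(\qq(k)(\mm(k)+z)+\qq(h)^2(\mm(h)+z)\big)
\]
rows, each entry computable in time $\tO(1)$, with the following property. For every instance (so $D\ne\emptyset$), both $D$ and $H$ can be identified despite $e$ errors
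\begin{enumerate}
\item[(a)] deterministically in time $\tO(h^2+kz)$;
\item[(b)] with zero error in expected time $\tO(kz)$;
\item[(c)] with probability at least $0.96$ in time $\tO(k)$.
\end{enumerate}
\end{theorem}

For $h=0$ this is Theorem~\ref{thm:def}, so let $h\ge1$. If $R$ is a positive pool, then $R\cup R'$ is negative exactly when $R'$ contains an inhibitor. Adaptive algorithms use this fact after finding $R$~\cite{Farach,DV}. We provide a separate supply of pools $R$ for each coordinate of the code of Proposition~\ref{prop:code}. A coordinate whose supply fails then counts as one wrong list.

\subsection{Encoding procedure}

The matrix $\cV$ contains $\cT$ and the following parts.

\textit{The part $\cV_1$.} Let $g$ be the code of Proposition~\ref{prop:code} with parameter $h$, and let $f$ be the base code with parameter $\lceil4h/\gamma\rceil$. Repeat $g$ just often enough that its length $m$ is at least $200z/\gamma$ and at least the length of $f$. Extend $f$ cyclically to length $m$. Block $i$ of $\cV_1$ consists of the rows
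\[
R_{i,a}=\{x:f_i(x)=a\}\qquad\text{and}\qquad R_{i,a,a'}=R_{i,a}\cup\{x:g_i(x)=a'\}
\]
for all symbols $a,a'$. This gives $O(\qq(h)^2(\mm(h)+z))$ rows.

The last two parts serve only the zero-error decoder. They are included if
\begin{equation}\label{eq:lv}
h\ge z\nu w^2 .
\end{equation}
In this case $\cT$ contains $\cT_2$.

\textit{The part $\cV_2$.} Let $p$ be the nonrandom short code with parameter $6h$. It has length $M=O(h/b^4)$ and alphabet size $q=O(hb)$, and $M\ge b^2z$ by~\eqref{eq:lv}. Let $f'$ be the nonrandom base code with parameter $q$, of length $Q=O(hb^2)$. Call a pair $(l,a')$ of a coordinate and a symbol of $p$ a \textit{cell}. Assign coordinates $\iota(l,a')$ of $f'$ to the $Mq$ cells cyclically. Since $Q=O(qb)$, we have $Q\le Mq$, so each coordinate is assigned to at most $2Mq/Q$ cells. The rows of $\cV_2$ are
\begin{equation}\label{eq:cell}
\{x:f'_{\iota(l,a')}(x)=a\}\cup\{x:p_l(x|_j)=a'\}
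\end{equation}
for all levels $j$, cells $(l,a')$ and symbols $a$. There are $bMqQ=O(h^3)$ of them.

\textit{The part $\cV_3$.} Let $f''$ be the base code with parameter $3h$. The rows are $\{x:f''_i(x)\in\{a,a'\}\}$ for all $i,a,a'$. There are $O(\qq(h)^2\mm(h))$ of them.

The number of rows is as claimed, and entries are computed as in Section~\ref{sec:def}.

\subsection{Decoding procedure}

For (a) and (c), find $D$ by Theorem~\ref{thm:def} and find $H$ by Procedure C.

\medskip\noindent\textbf{Procedure C.} Run the deterministic or the randomized decoder of Corollary~\ref{cor:rep} for $g$, and return its output as $H$. When it requests list $i$, find the first $a$ with $R_{i,a}$ reported positive and supply
\[
L_i=\{a':R_{i,a,a'}\text{ is reported negative}\}.
\]
If there is no such $a$, supply $\emptyset$.

\medskip For (b), use the deterministic decoder if~\eqref{eq:lv} fails. Otherwise repeat Procedure D until it does not abort.

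\medskip\noindent\textbf{Procedure D.} Put $\Delta=100(z+b)$.
\begin{enumerate}
\item Run the decoder of Theorem~\ref{thm:def}(b) and let $x_0$ be an item of its output. Abort if there is none.
\item Start from the prefix at level $0$. For $j=1,\dots,b$ and each child $y$ of the current prefixes, draw $\Delta$ independent uniform coordinates $l$ of $p$. For each, read the row~\eqref{eq:cell} with $a'=p_l(y)$ and $a=f'_{\iota(l,a')}(x_0)$. Discard $y$ if $e+1$ distinct rows are reported positive. Abort if more than $3h$ prefixes remain at some level. Let $H'$ be the final set.
\item Find $D$ by Procedure B, and fix $x_1\in D$.
\item Draw $\Delta$ independent uniform coordinates of $f''$. For each $y\in H'\setminus D$, select $z$ distinct drawn coordinates $i$ that isolate both $x_1$ and $y$ from $H'$, and abort if this is impossible. Declare $y$ an inhibitor if a majority of the corresponding rows $\{x:f''_i(x)\in\{f''_i(x_1),f''_i(y)\}\}$ are reported negative.
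\end{enumerate}

\subsection{Correctness of the decoding procedure}

\textit{Procedure C.} Fix any $x\in D$; the procedure does not need to know it. Before $f$ is extended, at most a fraction $\gamma/400$ of its coordinates fail to isolate $x$ from $H$. The cyclic extension at most doubles this fraction. Errors affect at most a fraction $\gamma/200$ of the blocks. In every remaining block some $R_{i,a}$ is positive, the one selected is truly positive, and hence $L_i=g_i(H)$. This is the correct list for the pair $(H,\emptyset)$. At most a fraction $\gamma/100$ of the lists are wrong, so Corollary~\ref{cor:rep} returns $H$.

\textit{Procedure D never gives a wrong answer.} If $y\in H|_j$, every row read for $y$ in Step 2 contains an inhibitor, whatever $x_0$ is. At most $e$ of these rows are reported positive, so $y$ is not discarded. If Step 2 finishes, then $H\subseteq H'$ and $|H'|\le3h$, and Step 3 returns the true $D$. A row used in Step 4 contains the defective $x_1$ and meets $H'$ only within $\{x_1,y\}$. It is truly negative exactly when $y\in H$, so the majority is correct.

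\textit{Procedure D aborts with probability at most $1/2$.} With probability at least $0.98$ we have $x_0\in D$; assume this. Call a cell \textit{spoiled} if its assigned coordinate of $f'$ fails to isolate $x_0$ from $H$. The number of spoiled cells is at most
\[
\frac{hQ}{100q}\cdot\frac{2Mq}{Q}=\frac{Mh}{50}.
\]
Let $C$ be the set of children at level $j$. Then $H|_j\subseteq C$ and $|C|\le6h$. Say that $y\in C$ \textit{owns} the cell $(l,p_l(y))$ if $l$ isolates $y$ from $C$. A cell has at most one owner. Set aside three kinds of children:
\begin{itemize}
\item the members of $H|_j$, of which there are at most $h$;
\item those that own fewer than $0.49M$ cells, of which there are at most $w^2\le h$ by Lemma~\ref{lem:short};
\item those that own more than $0.09M$ spoiled cells, of which there are fewer than $h$.
\end{itemize}
Every other child $y$ owns at least $0.4M$ unspoiled cells. The row read for such a cell contains $x_0$, and neither set in the union~\eqref{eq:cell} contains an inhibitor. So it is truly positive. Since $e\le0.1M$, each draw finds a new reported positive row with probability at least $0.2$, until $e+1$ have been found. By the Chernoff bound, $y$ survives with probability at most $\exp(-0.2\Delta/8)\le n^{-3}$. If no such child survives, at most $3h$ prefixes remain.

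In Step 4, at least $98\%$ of the coordinates of $f''$ are suitable for a given $y$, and there are at least $300h\ge300z$ coordinates. The same Chernoff bound shows that $y$ causes an abort with probability at most $n^{-3}$. The total abort probability is at most $0.02+(6hb+3h)n^{-3}<1/2$.

\subsection{Decoding complexity}

Procedure C fetches a list by reading $O(\qq(h))$ outcomes. By Corollary~\ref{cor:rep}, it takes time $\tO(h(h+z))$ deterministically and $\tO(h)$ with sampling. Together with Theorem~\ref{thm:def}, this gives (a) and (c).

If~\eqref{eq:lv} fails, then $h^2=\tO(hz)$ and (b) follows from (a). Otherwise Steps 1, 2 and 3 of Procedure D take time $\tO(k)$, $\tO(h\Delta)$ and $\tO(kz)$. Step 4 takes time $\tO(h\Delta)$, by sorting the symbols of $H'\cup\{x_1\}$ once for each drawn coordinate. The expected number of attempts is at most two. This proves Theorem~\ref{thm:both}.

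\section{Lower bounds}

The bounds on decoding count only the outcomes read. They hold for matrices with any number of rows, and hence for adaptive testing too. The arguments are short adaptations of known ones. The all-negative adversary goes back to De Bonis and Vaccaro~\cite{DV}, and disjunctness conditions for these problems appear in~\cite{DMTV,CCF}.

A matrix is \textit{$s$-disjunct} if no column is covered by the union of at most $s$ others. We use Bassalygo's bound~\cite{DR}: an $s$-disjunct matrix with $N$ columns has at least $\min\{N,\binom{s+2}2\}$ rows.

\begin{theorem}\label{thm:lower}
Let $n\ge(k+1)^2$. For every matrix, the following hold in the worst case over instances and patterns of at most $e$ errors.
\begin{enumerate}
\item[(a)] A deterministic decoder that identifies $D$ reads $\Omega(h^2+kz)$ outcomes.
\item[(b)] A zero-error decoder that identifies $D$ and $H$ reads $\Omega(kz)$ outcomes in expectation.
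\item[(c)] A bounded-error decoder that identifies $D$ and $H$ reads $\Omega(k\log n)$ outcomes.
\item[(d)] Identifying $D$ requires $\Omega(k^2+kz)$ rows. Identifying $D$ and $H$ requires $\Omega(d^2+h^3+z(d+h^2))$ rows.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). Run the decoder on the true outcomes of an instance with $|D|=d$ and $|H|=h$, and consider a second instance with a different answer. Every halting run must read at least $e+1$ rows on which the two true outcomes differ. Otherwise, flipping those rows in the outcomes of the second instance gives an input on which the same run is wrong.

For the second instance $(D,H\setminus\{y\})$, the differing rows meet $H$ exactly in $\{y\}$. For $d\ge2$ and the second instance $(D\setminus\{x\},H)$, they meet $D\cup H$ exactly in $\{x\}$. These families of rows are pairwise disjoint. If $k=1$, take any other singleton as the second instance. So every run reads at least $\max\{1,k-1\}(e+1)$ outcomes, which proves (b). The same argument shows that identifying $D$ alone takes $d(e+1)$ reads when $d\ge2$.

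For (a), suppose that the decoder reads at most $T$ outcomes on every admissible input. Answer its first $T$ reads negatively, and let $I$ be the set of rows read. Call $x$ \textit{hidden} if there is a set $H$ of at most $h$ other items such that at most $e$ rows of $I$ contain $x$ and avoid $H$. The answers are then consistent with the instance $(\{x\},H)$, so the decoder must stop and output $\{x\}$. Hence at most one item is hidden.

On the rows $I$, the columns of the non-hidden items form an $h$-disjunct matrix. So $T\ge\min\{n-1,\binom{h+2}2\}$. Moreover, among any $h+1$ non-hidden items, each lies in $e+1$ rows of $I$ that avoid the others. So $T\ge(h+1)(e+1)$. Together with the bound $d(e+1)$ for $d\ge2$, this proves (a).

For (c), there are at least $\binom nk\ge n^{k/2}$ instances with $|D|=d$ and $|H|=h$. Some fixing of the coins is correct on two thirds of them when there are no errors. With fixed coins, a decoder that reads $T$ outcomes has at most $2^T$ outputs. This proves (c).

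For (d), the number of rows is at least the bound in (a). If $d\ge2$, comparing $(D,\emptyset)$ with $(D\cup\{x\},\emptyset)$ shows that the matrix is $(d-1)$-disjunct. It therefore has $\Omega(d^2)$ rows, which gives the first claim.

For the second claim we may assume $h\ge2$. Let $x,y$ be distinct items and let $Z$ be a set of at most $h-1$ others. The true outcomes of $(\{x\},Z)$ and $(\{x\},Z\cup\{y\})$ must differ in at least $z$ rows. These rows contain $x$ and $y$ and avoid $Z$. Applying this to all pairs in a set of $h+1$ items gives $\binom{h+1}2z$ distinct rows. Next fix a set $X$ of $\lceil h/2\rceil$ items. For each $x\in X$, the rows that meet $X$ exactly in $\{x\}$ form an $\lfloor h/2\rfloor$-disjunct matrix on the items outside $X$. These $|X|$ sets of rows are disjoint and each has $\Omega(h^2)$ members. So there are $\Omega(h^3)$ rows.
\end{proof}

For $n\ge(k+1)^2$, part (d) shows that the number of tests in Theorem~\ref{thm:both} is optimal within a factor $O(\log^3n)$ in the nonrandom mode and $O(\log n)$ in the seeded mode. The factor is constant in the nonrandom mode when $h\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, and in the seeded mode when $e\ge k\log n$.

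\section{Conclusion}

For $n\ge(d+h+1)^2$ and random access to the outcomes, we have determined the deterministic, zero-error and bounded-error complexities of identifying defectives and inhibitors, up to polylogarithmic factors. One nonrandom matrix with a nearly minimal number of tests attains all three. The results are asymptotic, and the logarithmic factors would have to be reduced substantially for practical use. We do not know whether the seeded test counts can be reached without a seed while keeping every entry computable in polylogarithmic time.

\end{document}
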